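# Interacting Frequencies Can Need Exponentially Fewer Hidden Units than Matching the Residue

Claude

*Autonomous unpublished manuscript*

## Abstract

A new hidden unit can be chosen to minimize the error after all coefficients are refitted (*SAOCIF*, or orthogonal least squares), or to match the current residue before refitting (orthogonal matching pursuit). Romero and Alquézar conjectured that the first rule converges faster. We prove that the gap can be exponential.

For standard Gaussian inputs and bias-free ReLU units with a linear term, *SAOCIF* approximates any target of unit norm as well as any given network of $m$ units, up to $\varepsilon$, in $O((m/\lambda)\log(1/\varepsilon))$ steps. Here $\lambda$ is the least eigenvalue of the Gram matrix of those $m$ units, and the constant does not depend on the dimension or on the other candidates. The same holds for bias-free error-function sigmoids, if the given network has weights of norm at least one. With a small ridge penalty, we obtain polylogarithmic bounds for cosine and Gaussian radial units under a broad class of continuous input laws.

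In contrast, for every dimension $d\ge2$ and every small $\varepsilon$, there is a ReLU target on which *SAOCIF* reaches error $2\varepsilon$ with $O(\log(1/\varepsilon))$ units, while matching the residue needs at least $c_d\varepsilon^{-2/27}$. In the white-noise model, on suitable two-unit targets, *SAOCIF* attains the parametric rate up to logarithms, while matching the residue loses a power under every stopping rule.

## 1 Introduction

The number of hidden units controls the balance between bias and variance in a feed-forward network. A sequential method is therefore useful to the extent that it reaches a given accuracy with few units. Following [Romero and Alquézar 2006], we call the non-linear weights *frequencies* and the linear weights *coefficients*.

That paper compares two schemes which refit all coefficients at every step. *OCMPR* selects the unit best correlated with the residue. *SAOCIF* selects the unit that gives the least error together with the units already present. In their experiments, *SAOCIF* usually needed fewer units and generalized better. Their convergence theorem, however, uses only the optimality of the coefficients. They left open whether the interactions can be proved to increase the rate of convergence.

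The difficulty is geometric. Suppose that some network with $m$ units approximates the target well. *SAOCIF* sees these units after the span of its own units has been projected out. If the projected units are well conditioned, one of them removes a fixed fraction of the excess error. But projection can destroy conditioning: orthonormal vectors $v_1,v_2$ become almost parallel once a vector close to $v_1-v_2$ is projected out. The usual remedy is to assume that every small set of candidates is well conditioned. This fails for neural networks, where nearby frequencies give almost identical units.

We show that, for several standard activation functions, this loss of conditioning is controlled *whatever units have been selected*. The reason is that the units are common eigenvectors of bounded operators, which therefore preserve the span of any selected set. We obtain the following results.

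1. For bias-free sigmoidal and ReLU units with Gaussian inputs, the excess error over a reference network decreases geometrically. Under the normalizations of Theorem 2, the rate depends only on the size and Gram matrix of that network.
2. For cosine and Gaussian radial units, a penalized version needs polylogarithmically many units. The inputs may follow any mixture of uniform laws on convex bodies with bounded diameter and inradius bounded below (Theorem 3).
3. For bounded units of these kinds, the penalized version estimates a finite network from $T$ noisy examples with squared error $1/T$ up to logarithms, under a standard covering condition (Theorem 4).
4. For ReLU units, *OCMPR* can need exponentially more units than *SAOCIF* (Theorem 5). In white noise its error can be larger by a power of the sample size (Theorem 6).

These results count hidden units. They do not bound the cost of searching for a frequency, and they do not say that *SAOCIF* is better on every target.

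Section 2 reviews earlier rates and section 3 defines the schemes. Section 4 gives the argument in a Hilbert space, and section 5 applies it to networks. Section 6 contains the lower bounds and section 7 concludes. Proofs are in the appendices.

## 2 Rates for Sequential Approximations

*SAOCIF* extends Orthogonal Least Squares [Chen et al. 1991]. *OCMPR* is Orthogonal Matching Pursuit [Pati et al. 1993].

### 2.1 Bounds in Terms of the Coefficients

Let $g$ be a combination of normalized units whose coefficients have $\ell^1$ norm $V$. After $N$ steps, both schemes have squared error at most $\|f-g\|^2+4V^2/N$ [Barron et al. 2008]. For ReLU units, [Siegel and Xu 2022] improve the decay of the second term for Orthogonal Matching Pursuit to $N^{-1-3/d}$. The pre-orthogonal algorithm of [Qian 2014] uses the same selection rule as *SAOCIF*, and its bounds are of the same general type.

These estimates require a power of $1/\varepsilon$ units even when $g$ has two terms. The corresponding statistical bound in [Barron et al. 2008] has order $(\log T/T)^{1/2}$. See [Klusowski and Barron 2016] for high-dimensional versions.

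### 2.2 Bounds in Terms of the Number of Units

Guarantees for forward selection in terms of $m$ go back to [Natarajan 1995]. The closest result is [Das and Kempe 2011], which derives a geometric rate from the conditioning of the projected reference vectors. We use their one-step argument. They bound that conditioning by a sparse eigenvalue of the whole candidate set, which is zero for a continuum of frequencies.

The restricted isometry condition of [Zhang 2011] fails here for the same reason. The geometric rates for greedy pruning in [Ye et al. 2020] also depend on the geometry of the whole finite set of candidates. For finite dictionaries, [Soussen et al. 2013] compare the exact recovery conditions of the two schemes.

For continuous dictionaries, linear convergence is known for $\ell^1$-penalized exchange and conditional gradient methods [Flinth et al. 2021; Bredies et al. 2024]. Those results are asymptotic and assume a non-degenerate dual certificate.

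### 2.3 Multipliers

Our main tool comes from function theory. The link between interpolation by multipliers and well-conditioned reproducing kernels is classical [Shapiro and Shields 1961; Agler and McCarthy 2002]. So is the fact that a multiplier inequality passes to invariant subspaces [McCullough and Trent 2000]. We use these facts to remove the sparse eigenvalue assumption, and we construct the multipliers for hidden units.

## 3 Definition of the Schemes

Let $H$ be a real Hilbert space, $\{v_\omega:\omega\in\Omega\}$ a family of non-zero vectors, and $f\in H$ the target. For finite $S\subseteq\Omega$, let $V_S$ be the span of the corresponding vectors and $P_S$ the orthogonal projection onto it. Put $E(S)=\|f-P_Sf\|^2$.

**Definition.** Both schemes start from $S_0=\emptyset$ and set $S_N=S_{N-1}\cup\{\omega_N\}$ and $X_N=P_{S_N}f$.

(a) *SAOCIF* with tolerance $\alpha\in(0,1]$ selects any $\omega_N$ such that
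$$E(S_{N-1})-E(S_N)\ge\alpha\sup_{\omega\in\Omega}\big[E(S_{N-1})-E(S_{N-1}\cup\{\omega\})\big].$$

(b) *OCMPR* selects a maximizer of $|\langle f-X_{N-1},v_\omega\rangle|/\|v_\omega\|$.

**Remarks.**

1. With the convention $0/0=0$,
$$E(S)-E(S\cup\{\omega\})=\frac{\langle f-P_Sf,v_\omega\rangle^2}{\|(I-P_S)v_\omega\|^2}.\tag{1}$$
Thus the two selection criteria differ only in their denominators.

2. For finitely supported coefficients $c$, write $g_c=\sum_\omega c_\omega v_\omega$. *Penalized SAOCIF* replaces the squared error by $\|f-g_c\|^2+\tau\|c\|_2^2$. It is *SAOCIF* for the target $(f,0)$ and the *penalized family* $(v_\omega,\sqrt\tau\,e_\omega)$ in $H\oplus\ell^2(\Omega)$, where $e_\omega$ are the standard basis vectors. A related variant appears in [Chen et al. 1996].

3. A *reference set* is any $W=\{w_1,\dots,w_m\}\subseteq\Omega$. The algorithm does not know it.

4. In estimates, $c$ and $C$ denote positive absolute constants. A subscript $d$ allows dependence on the input dimension.

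## 4 Geometric Convergence in Hilbert Spaces

**Definition.** A *multiplier of order $n$* is a map $\omega\mapsto p_\omega$ into a real Hilbert space such that
$$\Big\|\sum_\omega c_\omega\,p_\omega\otimes v_\omega\Big\|\le\Big\|\sum_\omega c_\omega v_\omega\Big\|\tag{2}$$
for all sums with at most $n$ terms. Its *constant on $W$* is the least eigenvalue $\kappa$ of the matrix $(\langle p_{w_i},p_{w_j}\rangle)_{i,j}$.

One-term sums give $\|p_\omega\|\le1$. Hence a multiplier is also a multiplier for the penalized family.

Write $K(\omega,\omega')=\langle v_\omega,v_{\omega'}\rangle$. Every positive semidefinite kernel $q$ has the form $\langle p_\omega,p_{\omega'}\rangle$. It defines a multiplier of every order exactly when the pointwise product $(1-q)K$ is positive semidefinite.

**Proposition 1.** Suppose that there is a multiplier of order $n$ with constant $\kappa$ on $W$. Let $|S\cup W|\le n$, and put $u_j=(I-P_S)v_{w_j}$. Then:

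(Pa) $\|\sum_jc_ju_j\|^2\ge\kappa\sum_jc_j^2\|u_j\|^2$ for all $c\in\mathbb R^m$.

(Pb) $\max_j\,[E(S)-E(S\cup\{w_j\})]\ge(\kappa/m)\,[E(S)-E(S\cup W)]$.

**Theorem 1.** Suppose that there is a multiplier of order $N+m$ with constant $\kappa$ on $W$. For every target, *SAOCIF* satisfies
$$E(S_N)\le E(W)+e^{-\alpha\kappa N/m}\|P_Wf\|^2.$$

Appendix A contains both proofs.

Nothing is assumed about the selected frequencies, which may be arbitrarily close to each other or to $W$. Observe also that (Pa) concerns the *renormalized* projected units, whose lengths $\|u_j\|$ may be tiny. By (1), *SAOCIF* ignores these lengths, whereas *OCMPR* does not.

## 5 Application to Feed-forward Networks

In this section $H=L^2(\mu)$, where $\mu$ is the law of the input $x\in\mathbb R^d$.

### 5.1 Sigmoidal and ReLU Units

Let $\mu$ be standard Gaussian. For ReLU networks we include a linear term, as in some of the experiments of [Romero and Alquézar 2006]. We have $2\max(t,0)=t+|t|$, and $|w\cdot x|$ is orthogonal to linear functions. The linear term can therefore be fitted first, after which the units are equivalent to $|w\cdot x|$.

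**Theorem 2.** Let $\mu$ be standard Gaussian, and let $\Omega$ be any set of frequencies in one of the following families:

(Ta) $v_w(x)=|w\cdot x|$ with $|w|=1$.

(Tb) $v_w(x)=\operatorname{erf}(w\cdot x/\sqrt2)$ with $w\ne0$. Here the reference frequencies must satisfy $|w_j|\ge1$.

(Tc) $v_w(x)=\tanh(w\cdot x)$ with $|w|=B$, for a fixed $B\ge1$.

Let $\lambda$ be the least eigenvalue of the Gram matrix of the $m$ reference units. For every $f\in H$, $g\in V_W$ and $N$, *SAOCIF* satisfies
$$\|f-X_N\|^2\le\|f-g\|^2+e^{-c\alpha\lambda N/m}\|f\|^2.$$

The proof is in Appendix A.

The bound does not involve the dimension or the coefficients of $g$, and it holds for all reference networks at once. For example, if the reference frequencies are orthogonal, then $\lambda\ge c$. In that case $O(m\log(1/\varepsilon))$ units suffice for a target of unit norm and a fixed tolerance.

### 5.2 Cosine and Gaussian Radial Units

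Call $\mu$ *$(s,R)$-regular* if it is a mixture of uniform laws on convex bodies, each of diameter at most $R$ and containing a ball of radius $s$. The uniform law on a cube is an example. So is the law of an arbitrary random vector plus independent noise, uniform on a ball.

We consider two families:

- radial units $e^{-|x-w|^2/2}$, with $w\in\mathbb R^d$;
- cosine units $\cos(w\cdot x+b)$, with $|w|\le R$ and any bias $b$.

For a random vector $h$, put $q(w,w')=\mathbb E\cos(h\cdot(w-w'))$ in the radial case and $q(w,w')=\mathbb E[\cos(h\cdot w)\cos(h\cdot w')]$ in the cosine case. Let $\lambda_r(W)$ be the supremum of the least eigenvalue of $(q(w_i,w_j))_{i,j}$ over all laws with $|h|\le r$.

**Theorem 3.** Let $\mu$ be $(s,R)$-regular and $0<\tau\le1$. Let $L\ge\log((N+m)/\tau)+2R^2$ be an integer, and put $r=s/(2dL^2)$. Then each of the two penalized families has a multiplier of order $N+m$ with constant at least $c\lambda_r(W)$ on $W$. Consequently, for all $f$ and all $c^*$ supported on $W$, penalized *SAOCIF* satisfies
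$$\|f-X_N\|^2\le\|f-g_{c^*}\|^2+\tau\|c^*\|_2^2+e^{-c\alpha\lambda_r(W)N/m}\|f\|^2.$$

**Proposition 2.** Let $\Delta$ be the least distance between the $m$ points $w_j$ in the radial case, or between the $2m$ points $\pm w_j$ in the cosine case.

(Pa) If $r\Delta\ge C(d+\log m)$, then $\lambda_r\ge1/4$.

(Pb) If each $w_j$ is at distance at least $\Delta'$ from the linear span of the others, then $\lambda_r\ge c\min(r\Delta',1)^4/m$.

(Pc) In all cases, $\lambda_r\ge(c\min(r\Delta,1)/m)^{4m}$.

Appendix B contains the proofs.

Take $\tau$ of order $\varepsilon^2$. By (Pc), any fixed reference network with $\Delta>0$ is matched up to $\varepsilon$ with a number of units polynomial in $\log(1/\varepsilon)$. Under (Pb), the degree of this polynomial is absolute, and the dependence on $m$ and $d$ is polynomial too.

### 5.3 Finite Data Sets

Let $y_i=f(x_i)+\xi_i$ for $1\le i\le T$, where $T\ge2$ and all the variables $x_i\sim\mu$ and $\xi_i\sim N(0,\sigma^2)$ are independent. The algorithm now uses the empirical norm $\|g\|_T^2=T^{-1}\sum_ig(x_i)^2$.

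Assume that $|v_\omega|\le1$. Assume also that there are $A\ge2$ and $D\ge1$ with the following property: for every probability measure $\mu'$ on the support of $\mu$ and every $0<\varepsilon\le1$, the units can be covered by $(A/\varepsilon)^D$ balls of radius $\varepsilon$ in $L^2(\mu')$.

For sigmoidal and radial units this holds with $A=C$ and $D=Cd$, by the pseudo-dimension bounds of [Haussler 1992]. For cosine units with bounded inputs it follows by discretizing the parameters.

**Theorem 4.** Under these assumptions, let $f=g_{c^*}$ with $c^*$ supported on $W$. Put
$$n=N+m,\qquad \ell=nD\log(AT),\qquad \tau=C_0n\ell/T,$$
where $C_0$ is a sufficiently large absolute constant. Suppose that the penalized family, with the $L^2(\mu)$ norm, has a multiplier of order $n$ with constant $\kappa>0$ on $W$. If $N\ge4m\log T/(\alpha\kappa)$, then with probability at least $1-3/T$, penalized *SAOCIF* on the data satisfies
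$$\|X_N-f\|_{L^2(\mu)}^2\le C\big(\sigma^2+n\|c^*\|_2^2\big)\frac{\ell}{T}.$$

The proof is in Appendix C.

For a fixed sigmoidal target covered by Theorem 2, with $\lambda>0$, this gives squared error $O(d\log^3T/T)$ with $O(\log T)$ units.

## 6 Comparison with Matching the Residue

We return to ReLU units with Gaussian inputs, as in Theorem 2 (Ta). Fix $d\ge2$ and the tolerance $\alpha$. Since $v_w=v_{-w}$, the distance between frequencies is $\theta(w,w')=\arccos|w\cdot w'|$.

### 6.1 Number of Units for a Given Accuracy

**Theorem 5.** Let $\Omega$ be the unit sphere. For every sufficiently small $\varepsilon>0$ there is a finite network $f$, with $\|f\|\le2$ and within $\varepsilon$ of a two-unit network, such that:

(Ta) Every run of *SAOCIF* has $\|f-X_N\|\le2\varepsilon$ for $N\ge C\alpha^{-1}\log(1/\varepsilon)$.

(Tb) Every run of *OCMPR* has $\|f-X_N\|\ge3\varepsilon$ for $N\le c_d\,\varepsilon^{-2/27}$.

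In this example, the first unit lands near a reference frequency but slightly off it. A second unit nearby would help to correct the error. Its correlation with the residue is very small, however, because it is almost parallel to a unit already fitted. *OCMPR* therefore spends its steps elsewhere.

### 6.2 Estimation under Noise

Random noise has the same effect. In the white-noise model, the usual idealization of regression with $T$ examples, one observes
$$Y(\psi)=\langle f,\psi\rangle+T^{-1/2}\,\Xi(\psi),\qquad\psi\in H,$$
where $\Xi$ is a centered Gaussian process with covariance $\langle\psi,\psi'\rangle$.

Let both schemes use the same candidate set $\Omega$, which has at most $T^d$ points and is $1/T$-dense in the sphere. Both are run, without penalty, on the vector of $V_\Omega$ that represents $Y$.

**Theorem 6.** There are $\eta=\eta(d)>0$ and two-unit targets $f_T$, with coefficients in $(0,1]$ and frequencies at angle $\pi/4$, such that the following hold with probability tending to one as $T\to\infty$.

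(Ta) *SAOCIF* with $N=\lceil C\alpha^{-1}\log T\rceil$ has $\|X_N-f_T\|^2\le C_d\,\alpha^{-1}(\log T)^2/T$.

(Tb) *OCMPR* has $\|X_N-f_T\|^2\ge T^{-1+\eta}$ for all $N$ simultaneously.

Appendix D contains the proofs of Theorems 5 and 6.

## 7 Conclusions and Future Work

Taking interactions into account can change the number of hidden units from a power of $1/\varepsilon$ to its logarithm. It can also improve the rate of estimation in a way that no stopping rule for residue matching reproduces. Both advantages anticipated by Romero and Alquézar therefore occur for standard units.

Several questions remain. Theorem 2 does not cover hidden biases or general input laws, and we do not know its optimal dependence on $\lambda$. The lower bounds are proved only for ReLU units, their targets depend on $\varepsilon$ or $T$, and we have not optimized their exponents. Theorem 6 (Tb) is not proved for random design.

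## Appendix A

**Proposition 1 (Pa).** Write
$$\sum_jc_ju_j=\sum_jc_jv_{w_j}-\sum_{\omega\in S}b_\omega v_\omega.$$
Apply (2) to this sum, and then apply the contraction $I\otimes(I-P_S)$, which removes the terms indexed by $S$. This gives
$$\Big\|\sum_jp_{w_j}\otimes c_ju_j\Big\|\le\Big\|\sum_jc_ju_j\Big\|.$$
Expand the vectors $c_ju_j$ in an orthonormal basis and use the definition of $\kappa$ in each coordinate. The square of the left side is then at least $\kappa\sum_jc_j^2\|u_j\|^2$.

**(Pb).** We may assume $\kappa>0$. Let $G^2$ be the maximum in (Pb). Let $z=\sum_jc_ju_j$ be the projection of $f-P_Sf$ onto the span of the $u_j$, so that $\|z\|^2=E(S)-E(S\cup W)$. By (1), the Cauchy–Schwarz inequality and (Pa),
$$\|z\|^2=\sum_jc_j\langle f-P_Sf,u_j\rangle\le G\sum_j|c_j|\,\|u_j\|\le G\sqrt{m/\kappa}\,\|z\|.\qquad\square$$

**Theorem 1.** Since $E(S\cup W)\le E(W)$, (Pb) gives
$$E(S_{k+1})-E(W)\le(1-\alpha\kappa/m)\,[E(S_k)-E(W)]$$
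for $k<N$. Iterate, and use $E(\emptyset)-E(W)=\|P_Wf\|^2$. $\square$

**Theorem 2.** A power series in an inner product with non-negative coefficients is a positive semidefinite kernel. By Theorem 1, it suffices to find such a series $q$, with constant at least $c\lambda$ on $W$, for which $(1-q)K$ also has non-negative coefficients.

Let $\gamma_k=4^{-k}\binom{2k}k$. Recall that $\gamma_k\asymp(k+1)^{-1/2}$, and that $\gamma_k^2\ge1/(4k)$ for $k\ge1$.

(Ta) With $t=w\cdot w'$, the arc-cosine formula [Cho and Saul 2009] gives
$$K(t)=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big)=\sum_{k\ge0}a_kt^{2k},\qquad a_k=\frac{2\gamma_k}{\pi(2k-1)^2}.\tag{3}$$
Thus $a_k\asymp(k+1)^{-5/2}$. If $i+j=k$, one of the indices is at least $k/2$, so $\sum_{i+j=k}a_ia_j\le C_1a_k$ for an absolute constant $C_1$. The kernel $q=K/C_1$ works, with $\kappa=\lambda/C_1$.

(Tb) Put $z=w/\sqrt{1+|w|^2}$ and $t=z\cdot z'$. Then $K=(2/\pi)\arcsin t$ [Williams 1998]. We have
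$$\arcsin t=\sum_{k\ge0}s_kt^{2k+1},\quad s_k=\frac{\gamma_k}{2k+1},\qquad t\arcsin^2t=\sum_{k\ge1}\frac{t^{2k+1}}{2k^2\gamma_k}.$$
Hence, for $k\ge1$,
$$\sum_{i+j=k-1}s_is_j=\frac1{2k^2\gamma_k}\le\frac{2\gamma_k}k\le6s_k.\tag{4}$$
So we may take $q=t\arcsin t/6=(\pi/12)\,tK$. The Schur product theorem gives
$$\kappa\ge\frac{\pi}{12}\,\lambda\min_j|z_j|^2\ge\frac{\pi\lambda}{24}.$$

(Tc) A logistic variable has the law of $\Lambda\xi$, where $\xi$ is standard normal and $\Lambda>0$ is independent of $\xi$ [Stefanski 1991]. Hence $\tanh(w\cdot x)$ is an average of the units in (Tb), with $z=Zw/B$ and $Z=2B/\sqrt{\Lambda^2+4B^2}$.

Put $t=w\cdot w'/B^2$ and $M_k=\mathbb EZ^{2k+1}$. Then
$$K=\frac2\pi\sum_{k\ge0}s_kM_k^2t^{2k+1}.$$
Hölder's inequality gives $M_0M_iM_j\le M_k$ when $i+j=k-1$. By (4), we may take $q=(\pi/12)M_0^2\,tK$. Finally, $M_0\ge c$ because $B\ge1$, so $\kappa\ge c\lambda$. $\square$

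## Appendix B

**Lemma 1.** In the setting of Theorem 3, let $g=g_c$ have at most $n=N+m$ terms. For every real unit vector $e$ and every complex $z$ with $|z|\le r$,
$$\|g(\cdot+ze)\|^2\le C\big(\|g\|^2+\tau\|c\|_2^2\big).$$

*Proof.* The inequality is preserved by mixtures. We may therefore assume that $\mu$ is uniform on a convex body $\Gamma$ containing the ball with center $y$ and radius $s$. Define an entire function with values in complex $L^2(\mu)$ by
$$\Phi(\zeta_1,\zeta_2)(x)=g\Big(x+\frac{\zeta_1}{4d}(y+se-x)+\frac{\zeta_2}{4d}(y-se-x)\Big).$$

For $\zeta_1,\zeta_2\in[0,1]$, the argument of $g$ is a homothety of $\Gamma$ into itself, with Jacobian at least $(1-1/(2d))^d\ge1/2$. Hence $\|\Phi\|\le\sqrt2\,\|g\|$ on $[0,1]^2$.

For $|\zeta_1|,|\zeta_2|\le4$, the argument has imaginary part of length at most $2R$. For both kinds of unit, this gives $\|\Phi\|\le e^{2R^2}\|c\|_1$.

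Let $\Pi$ be the Taylor polynomial of $\Phi$ of degree less than $L$ in each variable. Cauchy's estimates give, for $|\zeta_1|,|\zeta_2|\le1$,
$$\|\Phi-\Pi\|\le4\cdot4^{-L}e^{2R^2}\|c\|_1\le4\sqrt\tau\,\|c\|_2.$$

By Bernstein's growth inequality, a polynomial of degree less than $L$ that is bounded by $1$ on $[0,1]$ is bounded by $(1+5\sqrt{|\zeta|})^L$ for $|\zeta|\le1$. By duality this also holds for vector-valued polynomials. Applying it in each variable, we get
$$\|\Pi\|\le e^{10}\big(\sqrt2\,\|g\|+4\sqrt\tau\,\|c\|_2\big)\qquad\text{for }|\zeta_1|,|\zeta_2|\le L^{-2}.$$
The lemma follows because $\Phi(\zeta,-\zeta)=g(\cdot+s\zeta e/(2d))$. $\square$

**Theorem 3.** Let $h\in\mathbb R^d$ with $|h|\le r$. Cosine units and radial units satisfy, respectively,
$$\tfrac12\big[v(x+h)+v(x-h)\big]=\cos(h\cdot w)\,v(x),\qquad e^{ih\cdot x-|h|^2/2}\,v(x+ih)=e^{ih\cdot w}\,v(x).$$
By Lemma 1, multiplying the coefficients by $\cos(h\cdot w)$, or by $e^{ih\cdot w}$, increases the penalized norm by at most an absolute factor $C$.

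Square this bound and average over $h$. It follows that the random variable $p_w=\cos(h\cdot w)/C$, or the random vector $p_w=(\cos(h\cdot w),\sin(h\cdot w))/C$, satisfies (2). Its kernel is $q/C^2$. Choose a law attaining at least half of $\lambda_r(W)$, and apply Theorem 1. $\square$

**Proposition 2 (Pa).** Let $h$ be a centered Gaussian vector with covariance $r^2I/(C'(d+\log m))$, conditioned on $|h|\le r$. For large $C'$, the excluded event has probability at most $1/(16m)$. If $C$ is large enough, then $|\mathbb E\cos(h\cdot u)|\le1/(4m)$ whenever $|u|\ge\Delta$.

The matrix of $q$ therefore differs from $I$ in the radial case, or from $I/2$ in the cosine case, by a matrix whose absolute row sums are at most $1/4$.

**(Pb) and (Pc).** Write $\chi_i(h)=e^{ih\cdot w_i}$ or $\cos(h\cdot w_i)$, according to the family. Suppose that there are complex measures $\nu_j$ on $\{|h|\le r\}$, of total variation at most $U$, with $\int\chi_i\,d\nu_j=\delta_{ij}$. Give $h$ the law $m^{-1}\sum_j|\nu_j|/\|\nu_j\|$. The Cauchy–Schwarz inequality yields
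$$\|c\|_2^2\le mU^2\,\mathbb E\Big|\sum_ic_i\chi_i(h)\Big|^2,$$
so $\lambda_r\ge1/(mU^2)$. It remains to construct the Fourier transforms of the $\nu_j$.

For (Pb), let $e$ be a unit vector orthogonal to the other frequencies, with $e\cdot w_j\ge\Delta'$. Normalize the function $1-\cos(t\,e\cdot w)$ at $w_j$, where $t=\min(r,1/(e\cdot w_j))$. This gives $U\le C/\min(r\Delta',1)^2$.

For (Pc), consider each of the at most $2m-1$ points $w'\ne w_j$ in the definition of $\Delta$. Let $e$ be the direction of $w_j-w'$, and put $t=\min(r/(2m),1/|w_j-w'|)$. Multiply the functions $e^{it\,e\cdot(w-w')}-1$ and normalize the product at $w_j$, doubling it in the cosine case. This gives $U\le2(Cm/\min(r\Delta,1))^{2m-1}$. $\square$

## Appendix C

**Theorem 4.** Write $|c|^2=\|g_c\|^2+\tau\|c\|_2^2$, and let $|c|_T$ be its empirical version. All coefficient vectors below have at most $n$ non-zero entries.

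Let $B\ge1\ge\varepsilon$. Cover the units and the coefficients separately. The networks with $\|c\|_1\le B$ then have, in every empirical norm, an $\varepsilon$-net of logarithmic size at most $CnD\log(AB/\varepsilon)$.

*Equivalence of the norms.* We use the following inequality of [Haussler 1992]. For a class of functions $F$ with values in $[0,1]$, the probability that some $F$ satisfies
$$|\mathbb E_TF-\mathbb EF|>\tfrac13(\nu+\mathbb E_TF+\mathbb EF)$$
is at most $C\mathcal N(c\nu)e^{-c\nu T}$. Here $\mathbb E_T$ is the sample mean and $\mathcal N$ is the largest empirical $L^1$ covering number.

Apply this to $F=g_c^2$ with $\|c\|_1=1$, and take $\nu=\tau/n\le\tau\|c\|_2^2$. By homogeneity, with probability at least $1-1/T$,
$$\tfrac12|c|^2\le|c|_T^2\le2|c|^2\qquad\text{for all }c.\tag{5}$$
Use (5) in each coordinate of the multiplier $p$. It shows that $p/2$ is a multiplier for the empirical penalized family, with constant $\kappa/4$.

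*The noise.* If $|c|_T=1$, then $\|g_c\|_T\le1$ and $\|c\|_1\le\sqrt{n/\tau}\le\sqrt T$. Condition on the inputs, and apply a Gaussian union bound to a $T^{-1/2}$-net of these networks. With probability at least $1-2/T$, we have $\|\xi\|_T\le C\sigma$ and
$$|\langle\xi,g_c\rangle_T|\le C\sigma\sqrt{\ell/T}\,|c|_T\qquad\text{for all }c.\tag{6}$$

*Conclusion.* Let $\hat c$ be the coefficients of $X_N$, and put $b=\hat c-c^*$. Theorem 1 and the choice of $N$ give
$$\|y-g_{\hat c}\|_T^2+\tau\|\hat c\|_2^2\le\|\xi\|_T^2+\tau\|c^*\|_2^2+\|y\|_T^2/T.$$
Expand the first square and use $\|b\|_2^2\le2\|\hat c\|_2^2+2\|c^*\|_2^2$. This yields
$$\tfrac12|b|_T^2\le2\langle\xi,g_b\rangle_T+2\tau\|c^*\|_2^2+\|y\|_T^2/T.$$
Since $\|y\|_T^2\le2m\|c^*\|_2^2+C\sigma^2$, the result follows from (6) and (5). $\square$

## Appendix D

Integrals over the sphere use its uniform probability measure. For a linear functional $Z$, write $\hat Z(w)=Z(v_w)$. Vectors are identified with the functionals they represent.

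By (3), for $0\le\theta\le\pi/2$,
$$\frac{d}{d\theta}K(\cos\theta)=-\frac2\pi\Big(\frac\pi2-\theta\Big)\sin\theta,\qquad\frac{\theta^2}8\le1-K(\cos\theta)\le\frac{\theta^2}2.\tag{7}$$
The lower bound uses $1-K(\cos\theta)\ge a_1\sin^2\theta$, with $a_1=1/\pi$. In particular, $\|v_w\|=1$ and $\|v_w-v_{w'}\|\le\theta(w,w')$.

The integral operator $\mathcal K$ with kernel $K$ is $d$ times the square of the cosine transform. On spherical harmonics of even degree $k$, the eigenvalue of that transform has modulus comparable to $(1+k)^{-(d+2)/2}$, with constants depending on $d$ [Groemer 1996; Bach 2017]. Hence the corresponding eigenvalue of $\mathcal K$ satisfies
$$\mu_k\asymp_d(1+k)^{-(d+2)}.\tag{8}$$

**Lemma 2.** For every frequency $p$ and $0<\rho\le1/2$, there is a function $\nu$ such that $\psi=\int v_w\nu(w)\,dw$ satisfies $\hat\psi(p)=1$, $\hat\psi(w)=0$ whenever $\theta(w,p)\ge\rho$, and
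$$\|\psi\|\le C_d\rho^{-3/2},\qquad\|\nu\|_1\le C_d\rho^{-(d+5)/2}.$$

*Proof.* Let $\Psi$ be an even smooth bump function of radius $\rho$ around $\pm p$, with $\Psi(p)=1$. Put $\nu=\mathcal K^{-1}\Psi$, so that $\hat\psi=\Psi$. By (8) and scaling,
$$\|\Psi\|_2\le C_d\rho^{(d-1)/2},\qquad\|\nu\|_2\le C_d\|\Psi\|_{H^{d+2}}\le C_d\rho^{-(d+5)/2}.$$
Finally, $\|\nu\|_1\le\|\nu\|_2$ and $\|\psi\|^2=\int\Psi\nu\le C_d\rho^{-3}$. $\square$

Fix frequencies $a,b$ at angle $\pi/4$. For small $\delta>0$, put $f_0=v_a+\delta v_b$.

**Lemma 3.** Let $\Omega$ be $\delta^3$-dense. Run *OCMPR* on the data $\langle f_0,\cdot\rangle+Z$, where $|\hat Z|\le\delta$ and $\hat Z$ is $\delta/12$-Lipschitz. Let $Z_j\in V_{S_j}$ represent $Z$ on $V_{S_j}$, so that the residue is
$$R_j=(I-P_{S_j})f_0+Z-Z_j.$$
Suppose that $\|Z_j\|\le\delta$ and $\sup_{|w|=1}|\hat R_j(w)|\ge400\delta^2$ for $1\le j<N$. Then
$$\operatorname{dist}(f_0,V_{S_N})\ge c_1\delta^{3/2},$$
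where $c_1>0$ depends only on $d$.

*Proof.* The first frequency maximizes over $\Omega$ the positive function
$$F(w)=K(w\cdot a)+\delta K(w\cdot b)+\hat Z(w).$$
Move from $a$ towards $b$ through the angle $t=\delta/12$. By (7), the slope of $K(\cos\theta)$ has modulus at least $1/6$ on $[\pi/8,\pi/4]$. Therefore
$$\max F-F(a)\ge-\frac{t^2}2+\frac{\delta t}6-\frac{\delta t}{12}=\frac{\delta^2}{288}.$$
Since $F$ is $2$-Lipschitz, restricting to $\Omega$ costs at most $2\delta^3$. With $\theta_1=\theta(\omega_1,a)$, we obtain
$$\frac{\delta^2}{300}\le F(\omega_1)-F(a)\le-\frac{\theta_1^2}8+2\delta\theta_1.$$
Hence $\delta/600\le\theta_1\le16\delta$.

For $1\le j<N$, it follows that $\|(I-P_{S_j})f_0\|\le\|f_0-v_{\omega_1}\|\le17\delta$. Thus $\hat R_j$ is $19\delta$-Lipschitz. It vanishes at $\omega_1$, so $|\hat R_j|\le323\delta^2$ within distance $\delta$ of $a$. On the other hand, the maximum of $|\hat R_j|$ over $\Omega$ is at least $400\delta^2-19\delta^4$. Therefore $\theta(\omega_{j+1},a)>\delta$.

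Apply Lemma 2 with $p=a$ and $\rho=\delta/600$. Then $\langle f_0-g,\psi\rangle=1$ for every $g\in V_{S_N}$, and $\|\psi\|\le C_d\delta^{-3/2}$. $\square$

**Theorem 5.** Define $\delta$ by $c_1\delta^{3/2}=4\varepsilon$. Let $N=\lfloor c_d\varepsilon^{-2/27}\rfloor$ and $M=N+3$. Choose $p_1,\dots,p_M$ at mutual distances at least $2\rho$, where $\rho\asymp_dM^{-1/(d-1)}$. The target is
$$f=f_0+Z,\qquad Z=\frac\varepsilon M\sum_{i=1}^Mv_{p_i}.$$
For small $\varepsilon$ we have $\|Z\|\le\varepsilon\le\delta/12$.

(Ta) Apply Theorem 2 with $W=\{a,b\}$ and $g=f_0$. Here $\lambda=1-K(\cos(\pi/4))$ is an absolute positive constant.

(Tb) For $j\le N$, one of the $M$ disjoint open balls of radius $\rho$ around the $p_i$ misses $S_j\cup\{a,b\}$. Take the function $\nu$ of Lemma 2 for this ball. The residue is a finite network, and only its term $(\varepsilon/M)v_{p_i}$ has a frequency in the ball. Hence $\int\hat R_j\nu=\varepsilon/M$.

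Since $(d+5)/(2(d-1))\le7/2$, this gives
$$\sup|\hat R_j|\ge c_d'\,\varepsilon M^{-9/2}.$$
We have $\delta^2\asymp_d\varepsilon^{4/3}$, so the right side exceeds $400\delta^2$ if the constant in $N$ is small enough. Lemma 3 now gives $\|f-X_N\|\ge4\varepsilon-\varepsilon$. The errors at earlier steps are no smaller. $\square$

**Theorem 6.** Put
$$\varepsilon=T^{-1/2},\qquad\delta=\varepsilon^{7/12},\qquad\rho=\varepsilon^{1/(12d+18)},\qquad J=\lfloor\rho^{-1/(d+2)}\rfloor.$$
Then $\delta^2=\varepsilon\rho^{2d+3}$, and $\Omega$ is $\delta^3$-dense. The target is $f_T=f_0$. Let $\Xi_S\in V_S$ represent $\Xi$ on $V_S$.

(Ta) Let $W$ consist of the candidates nearest to $a$ and $b$. Its Gram matrix has least eigenvalue at least $c$, and some $g\in V_W$ satisfies $\|g-f_0\|\le2\varepsilon^2$.

For fixed $S$, the variable $\|\Xi_S\|^2$ is chi-squared with at most $|S|$ degrees of freedom. By a union bound, with probability tending to one, $\|\Xi_S\|^2\le C_dN\log T$ for all $S\subseteq\Omega$ with $|S|\le N+2$. On this event, the projection of the data onto $V_W$ has norm at most $3$ for large $T$.

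Apply Theorem 1 with the multiplier of Theorem 2 (Ta). It shows that $X_N$ fits the data at least as well as $g$, up to $\varepsilon^2$. Expanding the squares gives
$$\|X_N-f_0\|^2\le\|g-f_0\|^2+2\varepsilon\|\Xi_{S_N\cup W}\|\,\|X_N-g\|+\varepsilon^2.$$
Since $\|X_N-g\|\le\|X_N-f_0\|+2\varepsilon^2$, this proves (Ta).

(Tb) The following three events have probability tending to one.

1. Both $\sup|\hat\Xi|$ and the Lipschitz constant of $\hat\Xi$ are at most $\log T$. Indeed, the derivative $\operatorname{sign}(w\cdot x)\,x$ of $w\mapsto v_w$ is Hölder continuous in $L^2(\mu)$, with exponent $1/2$. By Kolmogorov's criterion, the Gaussian process $\hat\Xi$ has a continuously differentiable version.

2. Fix a $\rho/2$-net with at most $C_d\rho^{1-d}$ points. For every point $p$ of the net, the vector $\psi_p$ of Lemma 2 with radius $\rho/2$ satisfies $|\Xi(\psi_p)|\ge\rho^d$. Indeed, $\|\psi_p\|\ge1$, so each failure has probability at most $\rho^d$.

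3. Let $\mathcal Y_i$ be a normalized spherical harmonic of degree $2i$, and put $\varphi_i=\mu_{2i}^{-1/2}\int v_w\mathcal Y_i(w)\,dw$. Then $\sum_{i=1}^J\Xi(\varphi_i)^2\ge J/2$. This follows from the law of large numbers, because the $\varphi_i$ are orthonormal.

Assume these events, and consider two cases for a selected set $S=S_j$.

*Suppose that $S\cup\{a,b\}$ is $\rho$-dense.* Then $S$ is $4\rho$-dense. The function $\hat\Xi-\hat\Xi_S$ vanishes on $S$, so it is bounded by $4\rho(\log T+\|\Xi_S\|)$. By event 3, (8) and Bessel's inequality,
$$\sqrt{J/2}\le\|\Xi_S\|+C_dJ^{(d+2)/2}\rho\,\big(\log T+\|\Xi_S\|\big).$$
Since $J^{(d+2)/2}\rho\le\rho^{1/2}$, we get $\|\Xi_S\|^2\ge J/4$ for large $T$.

*Suppose that it is not $\rho$-dense.* Then the ball of radius $\rho/2$ around some net point $p$ misses $S\cup\{a,b\}$. Consequently $R_j(\psi_p)=\varepsilon\,\Xi(\psi_p)$. By event 2 and Lemma 2, for large $T$,
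$$\sup|\hat R_j|\ge c_d\,\varepsilon\rho^{(3d+5)/2}\ge400\delta^2.$$

Now fix any $N$. We have
$$\|X_N-f_0\|^2=\operatorname{dist}(f_0,V_{S_N})^2+\varepsilon^2\|\Xi_{S_N}\|^2.$$
If $\|\Xi_{S_N}\|^2\ge J/4$, the second term is at least $J/(4T)$. Otherwise $\|\Xi_{S_j}\|^2<J/4$ for all $j\le N$, so the second case holds at every step. Lemma 3 then applies with $Z=\varepsilon\Xi$, and the first term is at least $c_1^2\delta^3=c_1^2T^{-7/8}$.

Since $J$ grows as a positive power of $T$, both bounds exceed $T^{-1+\eta}$ for a suitable $\eta(d)>0$ and all large $T$. $\square$
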